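\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SEst}{\tilde{S}}

\title{Clock Estimation for Oversampled Network Cascades:\\ A Short Proof and Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cascade on a graph is observed more often than it evolves, each of its timesteps is broken into several observations. The \emph{clock estimation} problem asks for these to be regrouped, and Magner, Kaminski and Bogdanov proposed the FastClock algorithm to solve it. Their main theorem states that, for the independent cascade process on $G(n,p)$, the output has distortion $O((np)^{-1/3})$ with probability $1-e^{-\Omega(np)}$. We prove this theorem in half a page from the Chernoff bound. Its hypotheses leave so few vertices infected that \emph{every} clock has distortion $o((np)^{-2})$. A second short argument, which does use the algorithm, shows that FastClock recovers the clock exactly with probability $1-e^{-\Omega((np)^{1/3})}$. This exponent is sharp, and it improves to $np$ when one threshold is changed.
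\end{abstract}

\section{Introduction}

Discrete-time models of contagion divide the infected vertices of a network into generations. Data rarely come with this division marked, because the observer samples on a schedule unrelated to that of the process. This paper concerns the accuracy with which the generations can be recovered.

\paragraph{Clocks and their distortion.}
If each generation is spread over several consecutive observations, then the correct grouping is a partition of the observation timeline into intervals, called a \emph{clock}. Magner, Kaminski and Bogdanov~\cite{MKB} score an estimated clock by the fraction of all $\binom n2$ vertex pairs that it orders differently from the true one. Their main result~\cite[Theorem~8]{MKB} bounds this \emph{distortion} for their estimator, FastClock.

\paragraph{The role of the cascade size.}
Two clocks can disagree only on pairs of infected vertices. An upper bound on the size of the cascade is therefore already an upper bound on the distortion.

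\begin{example}[A cascade with one step]
Let $p=n^{-3/4}$ and run a cascade on $G(n,p)$ for one step from a single vertex, with no external infections. With high probability $O(n^{1/4})$ vertices are infected, so any clock has distortion $O(n^{-3/2})$. The bound to be proved is only $O((np)^{-1/3})=O(n^{-1/12})$.
\end{example}

The same reasoning covers the whole range of the theorem. The one point that needs care is that the number of steps may be unbounded, so we cannot afford to lose a constant factor in each generation.

\paragraph{Prior work.}
The independent cascade model is widely known through the work of Kempe, Kleinberg and Tardos~\cite{KKT}. DiTursi, Katsios and Bogdanov~\cite{DKB} introduced network clocks and computed them by optimizing a likelihood-based objective. The statistical formulation, the distortion function and FastClock are due to~\cite{MKB}. A journal version~\cite{MKB22} phrases the model in terms of multiple time scales. We have seen only its abstract, and all our comparisons refer to~\cite{MKB}.

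The argument in~\cite{MKB} is the only one we know for this theorem. It first estimates the generation sizes from both sides. It then bounds the effect of an incorrectly estimated state on the predicted size of the next generation. An induction with two coupled error hypotheses leads to a ``utility theorem'' on the overlap of true and estimated generations, and a count of vertex pairs concludes.

Our probabilistic ingredients are classical. Neighborhoods in $G(n,p)$ are commonly bounded by applying the Chernoff bound layer by layer, as in Chung and Lu~\cite{CL}. Measuring binomial deviations on the square-root scale goes back at least to Okamoto~\cite{Oka}. The order of growth of the cascade, and the remark that it reaches only $o(n)$ vertices, already appear in~\cite{MKB}. So does the idea that concentration, together with a lower bound on the observation sizes, locates the end of a generation.

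\paragraph{Our contributions.}
We observe that an upper bound on the cascade size suffices for the main theorem of~\cite{MKB}, and we obtain that bound from one telescoping inequality (Theorem~\ref{thm:main}). The proof needs no lower bound on growth, no perturbation estimate and no analysis of the algorithm. It uses no result of~\cite{MKB}.

The proof also shows that the theorem, as stated, does not distinguish FastClock from any other estimator. We therefore add a short proof that FastClock is exactly correct with high probability (Theorem~\ref{thm:exact}), and we show that the exponent in its failure probability is sharp (Proposition~\ref{prop:sharp}). Neither addition is needed for Theorem~\ref{thm:main}.

\paragraph{Organization of the paper.}
Section~\ref{sec:form} sets up the model, and Section~\ref{sec:results} recalls the algorithm and states the results. Section~\ref{sec:proofs} contains the complete proof of the main theorem and outlines the other two. Section~\ref{sec:concl} lists open questions. The appendix supplies the remaining proofs.

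\section{Problem formulation and notation}\label{sec:form}

We work in the oversampling setting of~\cite{MKB}. Asymptotic notation refers to $n\to\infty$, and $n$ is always taken sufficiently large.

\subsection{The cascade model}

Let $G$ be a graph on $[n]$, and let $S_0\subseteq[n]$ be a set of $s$ seeds.

\begin{definition}[Independent cascade]
The process generates disjoint sets $S=(S_0,\dots,S_T)$. Write $R_t=S_0\cup\dots\cup S_t$ and $X_t=|S_t|$. In step $t+1$, each edge $uv$ with $u\in S_t$ and $v\notin R_t$ transmits to $v$ with probability $p_n(uv)$. Each $v\notin R_t$ is also hit by an external source with probability $p_e$. All these trials are independent, and $S_{t+1}$ consists of the vertices reached in either way.
\end{definition}

A cascade that dies out before step $T$ is padded with empty sets.

\subsection{Clocks and distortion}

\begin{definition}[Clock and observed sequence]
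A \emph{clock} is a partition of $\{0,\dots,N\}$ into nonempty intervals, listed from left to right. A sequence $\hat S=(\hat S_0,\dots,\hat S_N)$ of disjoint vertex sets is an \emph{observation} of $S$ with ground truth clock $C=(C_0,\dots,C_T)$ if $S_t=\bigcup_{j\in C_t}\hat S_j$ for every $t$.
\end{definition}

Our results allow $\hat S$ and $C$ to be chosen by an adversary who knows $G$ and $S$.

\begin{definition}[Distortion]
A clock \emph{orders} a pair $\{u,v\}$ if $u\in\hat S_i$ and $v\in\hat S_j$ for indices $i,j$ in different intervals of that clock. The \emph{distortion} $d_{\hat S}(C,C')$ is the number of pairs ordered by exactly one of $C$ and $C'$, divided by $\binom n2$.
\end{definition}

\section{Main results: Algorithm, approximation and exact recovery guarantees}\label{sec:results}

\subsection{The FastClock algorithm}

Given $G$ and $S_0,\dots,S_t$, the expected size of the next generation is
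\begin{equation}\label{eq:mu}
\mu_t(S)=\sum_{v\notin R_t}\Bigl(1-(1-p_e)\prod_{u\in S_t:\ uv\in G}\bigl(1-p_n(uv)\bigr)\Bigr).
\end{equation}
FastClock evaluates this formula on its own estimate $\SEst$ of the history. It then groups as many observations as fit in the budget $h(\mu)=\mu+\mu^\beta$. The algorithm of~\cite{MKB} has $\beta=2/3$.

\begin{enumerate}
\item Let $k$ be the least index with $|\hat S_0|+\dots+|\hat S_k|=s$. The first interval of $\hat C$ is $[0,k]$, and $\SEst_0=\hat S_0\cup\dots\cup\hat S_k$.
\item For $t=0,1,\dots$, as long as $k<N$, find the largest $k'\in[k+1,N]$ with
\[
|\hat S_{k+1}|+\dots+|\hat S_{k'}|\le h\bigl(\mu_t(\SEst)\bigr),
\]
taking $k'=k+1$ if there is none. Append $[k+1,k']$ to $\hat C$, put $\SEst_{t+1}=\hat S_{k+1}\cup\dots\cup\hat S_{k'}$, and replace $k$ by $k'$.
\end{enumerate}

The default $k'=k+1$ makes every iteration advance, as the running time analysis in~\cite{MKB} presumes. Any other rule that ensures an output would serve equally well below.

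\subsection{Approximation guarantee}

The hypotheses are those of~\cite{MKB}, slightly relaxed.

\begin{assumption}[Observation sizes]\label{as:obs}
There is a constant $\epsilon\in(0,1]$ such that $|\hat S_j|\ge\epsilon|S_t|$ whenever $j\in C_t$.
\end{assumption}

\begin{assumption}[Graph and cascade parameters]\label{as:model}
We have $G\sim G(n,p)$, where
\[
p\ge\frac{\log n}{n},\qquad p=o\bigl(n^{-T/(T+1)}\bigr),\qquad p_e=o(p),
\]
and $T$ may depend on $n$. All transmission probabilities lie in $[c,1]$ for a constant $c>0$, and $1\le s=O(1)$.
\end{assumption}

In~\cite{MKB} the condition on $s$ is introduced after Definition~7 and is invoked in the base case of the growth lemma. We regard the seeds and the numbers $p_n(uv)$ as fixed before $G$ is drawn, and probabilities refer jointly to the graph and the cascade. Appendix~\ref{app:adaptive} shows that this order of choices affects only the constant in Theorem~\ref{thm:main}. Throughout, $\lambda=np$.

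\begin{theorem}[Main approximation theorem]\label{thm:main}
Under Assumption~\ref{as:model}, with probability at least $1-\lambda e^{-\lambda/3}=1-e^{-\Omega(np)}$, every clock $C'$ satisfies
\[
d_{\hat S}(C,C')=O\bigl(\lambda^{2T}/n^2\bigr)=o\bigl((np)^{-2}\bigr).
\]
In particular, with this probability the output of FastClock satisfies $d_{\hat S}(C,\hat C)=O((np)^{-1/3})$.
\end{theorem}

The last assertion is~\cite[Theorem~8]{MKB}, here without Assumption~\ref{as:obs}.

\subsection{Exact recovery guarantee}

The next result does not depend on how the distortion is normalized.

\begin{theorem}[Exact recovery]\label{thm:exact}
Fix $\beta\in(1/2,1]$. Under Assumptions~\ref{as:obs} and~\ref{as:model},
\[
\Pr[\hat C=C]\ge 1-e^{-\Omega(\lambda^{2\beta-1})}.
\]
The failure probability is thus $e^{-\Omega((np)^{1/3})}$ for the original algorithm, and $e^{-\Omega(np)}$ for the budget $h(\mu)=2\mu$.
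\end{theorem}

\begin{proposition}[Sharpness of the exponent]\label{prop:sharp}
Let $\beta=2/3$ and $T\in\{1,2\}$. There is a model satisfying Assumptions~\ref{as:obs} and~\ref{as:model} in which, with probability at least $e^{-O((np)^{1/3})}$, we have $0<|S_1\cap\SEst_1|\le|S_1|/2$. For $T=1$, on the same event, $C$ and $\hat C$ disagree on a fraction $1/2-o(1)$ of the pairs of infected vertices.
\end{proposition}

The case $T=1$ shows that~\cite[Theorem~8]{MKB} would be false if $\binom n2$ were replaced by the number of infected pairs. Every proof of that theorem must therefore use the normalization, as ours does.

The case $T=2$ concerns the utility theorem~\cite[Theorem~11]{MKB}, which asserts that $|S_i\cap\SEst_i|=(1-O((np)^{-1/3}))|S_i|$ for all $i\le T-1$. This cannot hold with the probability $1-e^{-\Omega(np)}$ stated there. Theorem~\ref{thm:exact} gives it with the correct exponent.

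\section{Proofs and proof sketches}\label{sec:proofs}

Our only outside tool is the Chernoff bound~\cite[Chapter~1]{DP}. Let $Y$ be a sum of independent $[0,1]$-valued random variables, and let $0<a\le m$. Then
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr[Y\ge m+a]&\le e^{-a^2/(3m)} &&\text{if }\E Y\le m,\\
\Pr[Y\le m-a]&\le e^{-a^2/(3m)} &&\text{if }\E Y\ge m.
\end{aligned}
\end{equation}

\subsection{Full proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Assumption~\ref{as:model} gives $\lambda\ge\log n$ and $\lambda^{T+1}=o(n)$. For large $n$ we therefore have $\lambda\ge4$ and $T\le\log n\le\lambda$, as well as $p_e\le p$.

Reveal the edges of $G$ only when the cascade needs them. The first $t$ steps examine only pairs with an endpoint in $S_0\cup\dots\cup S_{t-1}$. Given $S_0,\dots,S_t$, the pairs between $S_t$ and $[n]\setminus R_t$ are thus still edges independently with probability $p$. Hence the vertices outside $R_t$ join $S_{t+1}$ independently, each with probability at most $pX_t+p_e\le p(X_t+1)$.

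Apply~\eqref{eq:chernoff} with $m=\lambda(X_t+1)$ and $a=\lambda\sqrt{X_t+1}$. Except with probability $e^{-\lambda/3}$,
\begin{equation}\label{eq:step}
X_{t+1}\le\lambda\bigl(X_t+1+\sqrt{X_t+1}\bigr)\le\lambda\bigl(\sqrt{X_t}+2\bigr)^2 .
\end{equation}
By a union bound, this holds for all $t<T$ with probability at least $1-\lambda e^{-\lambda/3}$. On that event, divide by $\lambda^{t+1}$ and take square roots:
\[
\sqrt{X_{t+1}/\lambda^{t+1}}\le\sqrt{X_t/\lambda^t}+2\lambda^{-t/2}.
\]
The increments $2\lambda^{-t/2}$ sum to at most $4$. So $X_t\le(\sqrt s+4)^2\lambda^t$ for all $t\le T$, and
\begin{equation}\label{eq:size}
|R_T|\le2(\sqrt s+4)^2\lambda^T=o(n/\lambda).
\end{equation}
No clock orders a pair that contains a vertex outside $R_T$. Consequently, for every clock $C'$,
\[
d_{\hat S}(C,C')\le\binom{|R_T|}{2}\Big/\binom n2\le\frac{|R_T|^2}{n^2}=O\bigl(\lambda^{2T}/n^2\bigr)=o(\lambda^{-2}).
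\]
This proves the theorem. \qed

\subsection{Sketch of proof of Theorem~\ref{thm:exact} and Proposition~\ref{prop:sharp}}

Two more applications of~\eqref{eq:chernoff} show that each true generation fits in the budget computed from the \emph{true} history, and that the generation after it is larger by a factor $\Omega(\lambda)$. By Assumption~\ref{as:obs}, even one observation from that later generation exceeds the budget. The algorithm therefore never makes a first error, and there is no propagation of errors to analyze.

Conversely, the first generation can overshoot its mean $\mu=\Theta(\lambda)$ by more than $\mu^{2/3}$ with probability $e^{-O(\lambda^{1/3})}$. When it does, FastClock cuts it in two. Appendix~\ref{app:proofs} gives both proofs in full.

\section{Conclusions and future work}\label{sec:concl}

The approximation theorem for FastClock follows from an upper bound on the number of infected vertices. Under the same hypotheses, the rapid growth of the generations makes the algorithm exactly correct with high probability.

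Our arguments leave open cascades that reach a constant fraction of the graph. They also do not bound the error among infected pairs when observations are too fine for Assumption~\ref{as:obs} to hold. In that regime small errors can propagate, and a perturbation analysis like that of~\cite{MKB} may be needed.

\begin{thebibliography}{9}

\bibitem{CL} F.~Chung and L.~Lu. The diameter of sparse random graphs. \emph{Advances in Applied Mathematics}, 26:257--279, 2001.

\bibitem{DKB} D.~J. DiTursi, G.~A. Katsios and P.~Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. In \emph{IEEE International Conference on Data Mining}, 2017. arXiv:1709.04015.

\bibitem{DP} D.~P. Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem{KKT} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146, 2003.

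\bibitem{MKB} A.~Magner, C.~Kaminski and P.~Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.

\bibitem{MKB22} A.~Magner, C.~Kaminski and P.~Bogdanov. Fast and accurate spreading process temporal scale estimation. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem{Oka} M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\end{thebibliography}

\appendix

\section{Glossary of notation}

\begin{enumerate}
\item $n$, $p$, $\lambda$: the number of vertices, the edge probability, and their product.
\item $p_n(uv)$, $p_e$: the transmission and external infection probabilities.
\item $S_t$, $X_t$, $R_t$: generation $t$, its size, and the union of generations $0,\dots,t$. Also $s=X_0$.
\item $\hat S$, $\SEst$: the observed sequence and FastClock's estimate of $S$.
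\item $C$, $\hat C$: the true and estimated clocks.
\item $\mu_t$, $h$: the conditional mean~\eqref{eq:mu} and the budget $h(\mu)=\mu+\mu^\beta$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $\mu_t=\mu_t(S)$, and take $n$ so large that $\epsilon c\lambda>64$. For $t<T$ define the bad events
\begin{align*}
A_t&=\bigl\{X_t\ge1,\ \ |R_t|\le 1/p,\ \ \mu_t<c\lambda X_t/8\bigr\},\\
B_t&=\bigl\{\mu_t\ge c\lambda/8,\ \ |X_{t+1}-\mu_t|>\mu_t^\beta/2\bigr\}.
\end{align*}

\paragraph{Bounding the bad events.}
Condition on a history $S_0,\dots,S_t$ with $X_t\ge1$ and $|R_t|\le1/p=n/\lambda$. The sum~\eqref{eq:mu} has at least $n/2$ terms, all in $[0,1]$. They are independent by the edge exposure in Section~\ref{sec:mainproof}. Since $cpX_t\le1$, each has mean at least
\[
1-(1-cp)^{X_t}\ge1-e^{-cpX_t}\ge cpX_t/2.
\]
Thus~\eqref{eq:chernoff}, with $m=c\lambda X_t/4$ and $a=m/2$, gives $\Pr[A_t]\le e^{-c\lambda/48}$.

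Next condition on both $G$ and $S_0,\dots,S_t$. Now $X_{t+1}$ is a sum of independent indicators, and its mean is $\mu_t$. Taking $m=\mu_t$ and $a=\mu_t^\beta/2$ gives
\[
\Pr[B_t]\le2\exp\bigl(-(c\lambda/8)^{2\beta-1}/12\bigr).
\]
By~\eqref{eq:size} and $T\le\lambda$, with probability $1-e^{-\Omega(\lambda^{2\beta-1})}$ we have $|R_T|\le1/p$ and no bad event occurs. Assume this from now on. Induction from $X_0\ge1$ shows that, for every $t<T$,
\begin{equation}\label{eq:good}
1\le c\lambda X_t/16\le\mu_t/2\le X_{t+1}\le h(\mu_t).
\end{equation}

\paragraph{Completing the proof.}
The observations in $C_0$ are nonempty by Assumption~\ref{as:obs}, so the first interval of $\hat C$ is $C_0$. Suppose that the algorithm has found $C_0,\dots,C_t$, where $t<T$. Its estimated history is then the true one, so its next budget is $h(\mu_t)$. By~\eqref{eq:good}, all of $C_{t+1}$ fits in this budget.

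If $t+1=T$, no observations remain. Otherwise, Assumption~\ref{as:obs} and~\eqref{eq:good} show that the first observation of $C_{t+2}$ has size at least
\[
\epsilon X_{t+2}\ge\epsilon c\lambda X_{t+1}/16>4X_{t+1}\ge2\mu_t\ge h(\mu_t),
\]
so it does not fit. In both cases the next interval is exactly $C_{t+1}$. Hence $\hat C=C$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $p=n^{-3/4}$, $s=1$, $p_n\equiv1/2$ and $p_e=0$. A generation of size $x\ge2$ is observed in two parts, of sizes $\lfloor x/2\rfloor$ and $\lceil x/2\rceil$ in that order. Smaller generations are observed whole. Both assumptions hold, with $\epsilon=1/3$.

By~\eqref{eq:chernoff}, the degree $D$ of the seed lies in $[\lambda/2,2\lambda]$ with probability $1-o(1)$. Fix such a graph. Then $\mu_0=D/2$ and $X_1\sim\mathrm{Binomial}(D,1/2)$. Put
\[
x=\lfloor h(D/2)\rfloor+1=D/2+O(D^{2/3}),\qquad q=x/D\in(0,1).
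\]
Since $x$ is a mode of $\mathrm{Binomial}(D,q)$, we have $\binom Dx q^x(1-q)^{D-x}\ge1/(D+1)$. Together with $\log y\le y-1$, this gives
\[
\Pr[X_1=x\mid G]\ge\frac{(2q)^{-x}(2-2q)^{-(D-x)}}{D+1}\ge\frac{e^{-(2x-D)^2/D}}{D+1}=e^{-O(\lambda^{1/3})}.
\]
When $X_1=x$, the first part of $S_1$ fits in the budget and the two parts together do not. So $\SEst_1$ is the first part, which has size $\lfloor x/2\rfloor$. If $T=1$, the clocks disagree on exactly $\lfloor x/2\rfloor\lceil x/2\rceil$ of the $\binom{x+1}{2}$ infected pairs, a fraction $1/2-o(1)$. \qed

\subsection{Theorem~\ref{thm:main} when the parameters depend on the graph}\label{app:adaptive}

Suppose that the $s$ seeds and the transmission probabilities are chosen after $G$ is seen. Draw the external trials for all vertices and steps, and let $E_t$ be the set hit in step $t$. Writing $\mathcal N$ for the neighborhood in $G$, we always have
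\[
R_{t+1}\subseteq R_t\cup\mathcal N(R_t)\cup E_{t+1},
\]
with equality when $p_n\equiv1$. It therefore suffices to bound $|R_T|$ for $p_n\equiv1$, simultaneously for all seed sets of size $s$.

For a fixed seed set, repeat Section~\ref{sec:mainproof} with $m=\lambda(X_t+K)$ and $a=\lambda\sqrt{K(X_t+K)}$, where $K=3(s+1)$. In place of~\eqref{eq:step} we get $X_{t+1}\le\lambda(\sqrt{X_t}+2\sqrt K)^2$, except with probability $e^{-(s+1)\lambda}$. There are at most $n^s\le e^{s\lambda}$ seed sets and at most $\lambda$ steps. So, with probability at least $1-\lambda e^{-\lambda}$, every seed set has $|R_T|\le2(\sqrt s+4\sqrt K)^2\lambda^T$. The distortion bound follows as before. \qed

\end{document}
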